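# A Short Proof of Asymptotic Normality for Automatic De-biased Machine Learning of Complier Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh and Sun estimate complier parameters in instrumental variable models by combining a black-box regression with a Lasso estimate of the Riesz representer. Their main theorem states that the estimator is consistent and asymptotically normal, and that its variance estimator is consistent. We give a short, self-contained proof that includes the Lasso rates. One calculation covers dense representers and approximately sparse representers with any exponent, using only a population restricted eigenvalue in the sparse case. A second gives asymptotic linearity and variance consistency together, with no uniform bound on the estimated representer. The only concentration result quoted is Hoeffding's inequality.

## 1 Introduction

A binary instrument identifies causal effects for compliers, the individuals who take the treatment exactly when the instrument encourages it. If the instrument is valid only conditional on covariates, efficient estimation involves two unknown functions: a regression $\gamma_0$ and a weight $\alpha_0$, called the Riesz representer. The automatic de-biased machine learning (Auto-DML) estimator of Singh and Sun [19] learns these functions in stage 1 and solves a doubly robust moment equation in stage 2.

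Their main result, [19, Theorem 4], justifies inference with this estimator. Its proof uses twelve auxiliary propositions. It also imports two Lasso rate theorems, a consistency theorem for extremum estimators, and a general theory of de-biased GMM. We prove the theorem directly from its primitive assumptions.

We make three simplifications. First, we compare the Lasso directly with the approximating vector supplied by the assumptions. The dense and sparse regimes then differ in a single step. No population Lasso problem and no preliminary bound on the fitted coefficients is needed.

Second, we obtain variance consistency from the estimate that already controls the bias. If $c_i$ is the product of the two stage 1 errors at observation $i$, then
$$
\frac1n\sum_i c_i^2\le\Big(\frac1{\sqrt n}\sum_i|c_i|\Big)^2. \tag{1}
$$
This removes the need to show that the estimated representer is bounded, which is why stage 1 can be so short.

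Third, the estimator is a ratio of sample means, so no GMM theory or compact parameter space is required.

Section 2 reviews earlier proofs. Sections 3 to 5 set out the model, moment function and algorithm. Section 6 states the results, and the appendix proves them.

## 2 Related Work

The stage 1 rates in [19] come from Chernozhukov, Newey and Singh [8]. They treat the two regimes in separate theorems, and their sparse regime involves an auxiliary population Lasso. The Lasso basic inequality and the cone argument that we use are standard [3]. Bounds that give slow and fast rates together appear in [15] and, for a Dantzig estimator of the representer, in [9].

The stage 2 decomposition is also standard [6, 7, 14]. The shortest earlier route we know combines the rates of [8] with the general theorem of [10] and the delta method. The variance theorem in [10] requires a uniformly bounded estimated representer and a fourth moment, and the latter is not assumed in [19]. Other short treatments [11, 14] assume that the estimated score converges in $L_2$, which does not follow from $L_2$ rates for its two factors. Inequality (1) avoids both requirements. It is elementary, but we have not seen it used for this purpose.

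Our Lemma 1, which compares population and sample norms, is of a known type; see Haviv and Regev [13, Theorem 3.1] and [20]. The related transfer theorems of Rudelson and Zhou [17] are applied to de-biased estimation in [4]. Like [13], we use Maurey's sampling method at many scales. Because a one-sided bound suffices, the scales never have to be combined into one approximation. We simply integrate a margin bound of the kind proved for boosting by Schapire, Freund, Bartlett and Lee [18] and by Breiman [5].

The identification argument is classical [1, 2, 12], and the efficiency calculation follows [16].

## 3 Problem Setting and Definitions

The data are $n$ independent copies of $W=(Y,D,Z,X)$, whose law is fixed. The treatment $D$ and instrument $Z$ are binary. In potential outcome notation, $D=D^{(Z)}$ and $Y=Y^{(Z,D)}$.

**Assumption 1** (Identification).

1. The variables $Y^{(z,d)}$ and $D^{(z)}$ are jointly independent of $Z$ given $X$.
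2. $Y^{(0,d)}=Y^{(1,d)}=:Y^{(d)}$ almost surely.
3. $\pi_0(X):=\mathbb P(Z=1\mid X)\in(0,1)$.
4. $D^{(1)}\ge D^{(0)}$ almost surely, and $\omega:=\mathbb P(D^{(1)}>D^{(0)})>0$.

**Definition 1** (Complier parameters). The target is $\theta_0=\mathbb E[U\mid D^{(1)}>D^{(0)}]$. The table gives $U$ and an associated observable vector $V$.

| Parameter | $U$ | $V$ |
|---|---|---|
| Local average treatment effect | $Y^{(1)}-Y^{(0)}$ | $(Y,D)'$ |
| Complier characteristics | $f(X)$ | $(Df(X)',D)'$ |
| Counterfactual distributions | $(1_{Y^{(0)}\le y},1_{Y^{(1)}\le y})'$ | $((D-1)1_{Y\le y},D1_{Y\le y},D)'$ |

For a fixed finite grid of values $y$, stack the entries and keep $D$ as the last coordinate of $V$. As in [19], $V$ is square integrable. Define
$$
\gamma_0(Z,X)=\mathbb E[V\mid Z,X],\qquad \alpha_0(z,x)=\frac{z}{\pi_0(x)}-\frac{1-z}{1-\pi_0(x)}.
$$

We write $\Delta g(x)=g(1,x)-g(0,x)$. The $\ell_q$ norm is $|\cdot|_q$, and $\|\cdot\|$ is the population $L_2$ norm, with estimated functions held fixed. The symbol $\lesssim$ hides a constant factor. Constants never depend on $n$.

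## 4 Learning Problem

Averaging over the two values of $Z$ gives the Riesz identity
$$
\mathbb E[\alpha_0(Z,X)g(Z,X)\mid X]=\Delta g(X). \tag{2}
$$
With $A(\theta)=[\,I,\ -\theta\,]$, the moment function of [19] is
$$
\psi(w,\gamma,\alpha,\theta)=A(\theta)\,\eta(w,\gamma,\alpha),\qquad
\eta(w,\gamma,\alpha)=\Delta\gamma(x)+\alpha(z,x)\{v-\gamma(z,x)\}.
$$
Put $\eta_0(w)=\eta(w,\gamma_0,\alpha_0)$ and $\psi_0=A(\theta_0)\eta_0$.

**Proposition 1** (Moment condition). Under Assumption 1 and Assumption 3 below, $\mathbb E\eta_0(W)=\omega(\theta_0',1)'$. In particular, $\mathbb E\psi_0(W)=0$.

## 5 Algorithm

Let $b(z,x)$ be a dictionary of $p\ge2$ functions, which may change with $n$. Split the sample into a fixed number $L\ge2$ of folds $I_\ell$, of equal size up to rounding.

**Algorithm 1** (Auto-DML [19]).

1. For each $\ell$, use the observations outside $I_\ell$ to fit a regression $\hat\gamma_{-\ell}$. On the same observations, compute the sample means $\hat G$ of $bb'$ and $\hat M$ of $\Delta b$.
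2. Set $\hat\alpha_{-\ell}=b'\hat\rho$, where $\hat\rho$ minimizes
$$
Q(\rho)=\rho'\hat G\rho-2\rho'\hat M+2\lambda_n|\rho|_1.
$$
3. For $i\in I_\ell$, put $\hat\eta_i=\eta(W_i,\hat\gamma_{-\ell},\hat\alpha_{-\ell})$ and $\hat\psi_i(\theta)=A(\theta)\hat\eta_i$. Let $\hat\theta$ solve $\sum_{i=1}^n\hat\psi_i(\theta)=0$.

## 6 Consistency and Asymptotic Normality

The assumptions are numbered as in [19]. Throughout, $B$ is a constant and $\epsilon_n=\sqrt{\ln p/n}$.

**Assumption 2** (Bounded dictionary). $\max_j|b_j(Z,X)|\le B$ almost surely.

**Assumption 3** (Regularity). $\bar c\le\pi_0(X)\le1-\bar c$ for some $\bar c>0$, and $\operatorname{var}(V\mid Z,X)$ is bounded.

### 6.1 Stage 1

**Assumption 4** (Dense representer). For large $n$, there is $\rho\in\mathbb R^p$ with $|\rho|_1\le B$ and $\|\alpha_0-b'\rho\|^2\le B\epsilon_n$.

**Assumption 5** (Sparse representer). Let $\xi>0$ and $s=\lfloor\epsilon_n^{-2/(1+2\xi)}\rfloor$. For large $n$, there is $\rho\in\mathbb R^p$, with support $S$ of size at most $s$, such that

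1. $|\rho|_1\le B$ and $\|\alpha_0-b'\rho\|\le Bs^{-\xi}$;
2. $|\delta_S|_2\le B\|b'\delta\|$ whenever $|\delta_{S^c}|_1\le3|\delta_S|_1$.

The second part is the population restricted eigenvalue condition.

**Assumption 6** (Regularization). $\lambda_n=a_n\epsilon_n$ with $a_n\to\infty$.

Define the rate
$$
r_n=\begin{cases}\sqrt{\lambda_n}&\text{under Assumption 4},\\[2pt] a_n\epsilon_n^{2\xi/(1+2\xi)}&\text{under Assumption 5}.\end{cases}
$$

**Theorem 1** (Representer rate). Suppose Assumptions 2, 3, 6, and either 4 or 5 hold, and that $r_n^2(\ln n)^3\to0$. With probability tending to one, $Q$ has a minimizer, and every minimizer satisfies $\|b'\hat\rho-\alpha_0\|\lesssim r_n$.

**Assumption 7** (Regression rate). For each $\ell$, $\|\hat\gamma_{-\ell}-\gamma_0\|=O_p(n^{-d_\gamma})$, where $0<d_\gamma<\frac12$ and $n^{1/2-d_\gamma}r_n\to0$.

When $a_n$ and $\ln p$ are $n^{o(1)}$, the last condition is equivalent to $d_\gamma>\frac14$ in the dense regime and to $d_\gamma>\frac12-\frac{\xi}{1+2\xi}$ in the sparse regime.

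### 6.2 Stage 2

Define
$$
J=\mathbb E\,\partial_\theta\psi(W,\gamma_0,\alpha_0,\theta_0),\qquad \Omega=\mathbb E[\psi_0\psi_0'],\qquad C=J^{-1}\Omega (J^{-1})',
$$
$$
\hat J=\frac1n\sum_i\partial_\theta\hat\psi_i(\hat\theta),\qquad \hat\Omega=\frac1n\sum_i\hat\psi_i(\hat\theta)\hat\psi_i(\hat\theta)',\qquad \hat C=\hat J^{-1}\hat\Omega(\hat J^{-1})'.
$$

**Theorem 2** (Singh and Sun [19, Theorem 4]). Under Assumptions 1, 2, 3, 6, 7, and either 4 or 5,
$$
\hat\theta\xrightarrow{p}\theta_0,\qquad \sqrt n(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,C),\qquad \hat C\xrightarrow{p}C.
$$
Moreover, $\hat\theta$ is asymptotically linear with influence function $\psi_0/\omega$. This is the efficient influence function in the nonparametric model for $W$.

Several hypotheses of [19] have been dropped:

- compactness of the parameter space;
- nonsingularity of $J$, which is automatic;
- nonsingularity of $\mathbb E[bb']$ and the bound on its largest eigenvalue;
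- the restricted eigenvalue condition at the population Lasso solution.

**Remark** (Reading the rate conditions). The copy of [19] that we used has misprints in some exponents and in the variance formula. We use the usual sandwich formula and the exponents of [8], from which the conditions of [19] are adapted. Two points are substantive.

First, [19] asks only informally that $a_n$ grow slowly, and it leaves $p$ unrestricted in the dense regime. Assumption 7 states the growth condition needed to pass from the stage 1 rates to [19, Corollary 1].

Second, the sparse approximation bound applies to the norm, as in [8, Assumption 4], whereas [19] prints it for the squared norm.

Appendix A.3 shows that the theorem is false if either correction is omitted.

## 7 Conclusion

Inference on complier parameters by Auto-DML follows from a one-sided norm comparison, one Lasso inequality, and one decomposition of the score. Stage 2 uses only $L_2$ consistency and the product rate, even for variance estimation. It therefore applies unchanged to other estimators of the representer, including unbounded ones.

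## A Appendix

### A.1 Identification

*Proof of Proposition 1.* Let $V^{(z)}$ be $V$ evaluated at treatment $D^{(z)}$ and outcome $Y^{(D^{(z)})}$. Then $V=V^{(Z)}$, and independence gives $\gamma_0(z,X)=\mathbb E[V^{(z)}\mid X]$. The residual term in $\eta_0$ has mean zero, so $\mathbb E\eta_0=\mathbb E[V^{(1)}-V^{(0)}]$. For non-compliers, monotonicity gives $D^{(1)}=D^{(0)}$, so this difference vanishes. For compliers, it equals $(U',1)'$ in each row of Definition 1. ∎

### A.2 Consistency and Asymptotic Normality

We use Hoeffding's inequality in the following form. The average of $m$ independent variables in $[-1,1]$ differs from its mean by more than $t$ with probability at most $2e^{-mt^2/2}$.

For a given fold, let $\mathbb P_N$ be the empirical law of its $N\asymp n$ training observations.

#### A.2.1 Lemmas

**Lemma 1** (Norm comparison). Under Assumption 2, with probability at least $1-1/(N-1)$,
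$$
\|b'\delta\|^2\lesssim\delta'\hat G\delta+(\ln n)^3\epsilon_n^2|\delta|_1^2\qquad\text{for all }\delta\in\mathbb R^p.
$$

*Proof.* By scaling, assume $|b_j|\le1$ and $|\delta|_1=1$. Put $\Lambda=\ln(2pN)$ and $t_m=\sqrt{2\ln N/m}$.

For a fixed event $F$,
$$
\mathbb E e^{-N\mathbb P_N(F)}=\{1-(1-e^{-1})\mathbb P(F)\}^N\le e^{-N\mathbb P(F)/2}.
$$
By Markov's inequality, for a fixed function $g$ the bound
$$
\mathbb P(|g|>2t_m)\le2\,\mathbb P_N(|g|>2t_m)+2m\Lambda/N \tag{3}
$$
therefore fails with probability at most $(2pN)^{-m}$. There are at most $(2p)^m$ averages $g$ of $m$ functions from $\{\pm b_j\}$. So (3) holds for all $m\ge1$ and all such averages, except with probability at most $\sum_m N^{-m}=1/(N-1)$. Fix a sample on which it holds.

Let $f=b'\delta$. Form a random $g$ by averaging $m$ independent draws, each equal to $\operatorname{sign}(\delta_j)b_j$ with probability $|\delta_j|$. At each point $(z,x)$, the mean of $g$ is $f$, and Hoeffding's inequality gives $\Pr_g(|g-f|>t_m)\le2/N$. Hence, pointwise,
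$$
1_{|f|>3t_m}-2/N\le{\Pr}_g(|g|>2t_m)\le1_{|f|>t_m}+2/N.
$$
Averaging (3) over $g$ gives
$$
\mathbb P(|f|>3t_m)\le2\,\mathbb P_N(|f|>t_m)+(2m\Lambda+6)/N.
$$
For $t\in(0,1]$, take $m=\lceil2\ln N/t^2\rceil\le4\ln N/t^2$. Then $t/2\le t_m\le t$, so
$$
\mathbb P(|f|>3t)\le2\,\mathbb P_N(|f|>t/2)+\frac{32\Lambda\ln N}{Nt^2}.
$$
Use this bound for $t\ge N^{-1/2}$, and bound the probability by one for smaller $t$:
$$
\frac{\|f\|^2}{9}=\int_0^1 2t\,\mathbb P(|f|>3t)\,dt\le\frac1N+8\,\delta'\hat G\delta+\frac{32\Lambda(\ln N)^2}{N}.
$$
Since $\Lambda\lesssim\ln p\,\ln n$ and $N\asymp n$, the lemma follows. ∎

**Lemma 2** (Score error). Suppose Assumption 3 holds. Suppose also that, for each $\ell$, the norms $\|\hat\gamma_{-\ell}-\gamma_0\|$ and $\|\hat\alpha_{-\ell}-\alpha_0\|$ are $o_p(1)$ and their product is $o_p(n^{-1/2})$. Then
$$
\frac1{\sqrt n}\sum_i\{\hat\eta_i-\eta_0(W_i)\}\xrightarrow{p}0,\qquad \frac1n\sum_i|\hat\eta_i-\eta_0(W_i)|_2^2\xrightarrow{p}0.
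$$

*Proof.* It suffices to treat one coordinate of $V$ and to sum over one fold. Put $g=\hat\gamma_{-\ell}-\gamma_0$ and $h=\hat\alpha_{-\ell}-\alpha_0$. Then $\hat\eta_i-\eta_0(W_i)=e_i-c_i$, where $e_i$ and $c_i$ are the values at $W_i$ of
$$
e=\Delta g-\alpha_0g+h(V-\gamma_0),\qquad c=hg.
$$
Let $\mathbb E_*$ denote expectation given the training observations. Under this conditioning the $e_i$ are independent. They have mean zero, by (2) and the definition of $\gamma_0$.

Assumption 3 gives $\mathbb E_*[g(z,X)^2]\le\|g\|^2/\bar c$ for $z=0,1$. It also bounds $\alpha_0$ and the conditional variance of $V$. Thus $\|e\|\lesssim\|g\|+\|h\|$, and
$$
\mathbb E_*\Big(\frac1{\sqrt n}\sum e_i\Big)^2=\mathbb E_*\frac1n\sum e_i^2\le\|e\|^2\xrightarrow{p}0,\qquad
\mathbb E_*\frac1{\sqrt n}\sum|c_i|\le\sqrt n\,\|h\|\|g\|\xrightarrow{p}0.
$$
A variable $R\ge0$ with $\mathbb E_*R\xrightarrow{p}0$ is $o_p(1)$, because $\mathbb P(R>t)\le\mathbb E\min(1,\mathbb E_*R/t)$. So $n^{-1/2}\sum e_i$, $n^{-1}\sum e_i^2$ and $n^{-1/2}\sum|c_i|$ are all $o_p(1)$. By (1), so is $n^{-1}\sum c_i^2$. Both claims follow. ∎

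#### A.2.2 Stage 1

*Proof of Theorem 1.* Write $\lambda=\lambda_n$, and let $\rho$ be the vector in Assumption 4 or 5. Since $r_n\to0$ and $a_n\to\infty$, we have $\epsilon_n\to0$ and, for large $n$, $\epsilon_n\le\lambda$. In either regime, $\|\alpha_0-b'\rho\|\lesssim r_n$.

The vector $\hat M-\hat G\rho$ is the sample mean of $\Delta b-bb'\rho$. By overlap and Assumption 2, each coordinate of this summand is bounded by $2B+B^3$. By (2),
$$
\hat M-\hat G\rho=\mathbb E[b(\alpha_0-b'\rho)]+\zeta,\qquad \mathbb E\zeta=0.
$$
Hoeffding's inequality and a union bound give $\mathbb P(|\zeta|_\infty>\lambda/4)\le2p^{1-ca_n^2}\to0$ for some constant $c>0$. Work on the event where $|\zeta|_\infty\le\lambda/4$ and the bound of Lemma 1 holds.

Take any $\delta$ with $Q(\rho+\delta)\le Q(\rho)$. Expanding $Q$ and applying Cauchy–Schwarz gives
$$
\delta'\hat G\delta+\frac\lambda2|\delta|_1\le2\|\alpha_0-b'\rho\|\,\|b'\delta\|+\lambda T,\qquad T=|\delta|_1+2|\rho|_1-2|\rho+\delta|_1.
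$$
Put $u=r_n+\|b'\delta\|$. In both regimes $\lambda T\lesssim r_nu$:

- *Dense.* The triangle inequality gives $T\le3|\rho|_1\le3B$, and $\lambda=r_n^2\le r_nu$.
- *Sparse.* The triangle inequality gives $T\le3|\delta_S|_1-|\delta_{S^c}|_1$. Either $T\le0$, or Assumption 5.2 applies and $T\le3\sqrt s\,|\delta_S|_2\le3B\sqrt s\,u$. Also $\lambda\sqrt s\le r_n$.

Therefore
$$
\delta'\hat G\delta+\lambda|\delta|_1\lesssim r_nu. \tag{4}
$$
Insert (4) into Lemma 1, using $\epsilon_n\le\lambda$:
$$
u^2\le2r_n^2+2\|b'\delta\|^2\lesssim r_nu+(\ln n)^3r_n^2\,u^2.
$$
The last coefficient tends to zero, so $u\lesssim r_n$ for large $n$.

By (4), the set of such $\delta$ is bounded, so the continuous function $Q$ attains its minimum. Taking $\delta=\hat\rho-\rho$ gives $\|b'\hat\rho-\alpha_0\|\le u+\|\alpha_0-b'\rho\|\lesssim r_n$. ∎

#### A.2.3 Stage 2

*Proof of Theorem 2.* By Assumption 7, $r_n$ decays polynomially, so Theorem 1 applies. Together they give the hypotheses of Lemma 2.

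Let $\bar\eta=n^{-1}\sum_i\hat\eta_i$, and let $\hat\omega$ be its last coordinate. Lemma 2, Proposition 1 and the law of large numbers give $\hat\omega\xrightarrow{p}\omega>0$. We have
$$
A(\theta)\bar\eta=A(\theta_0)\bar\eta-\hat\omega(\theta-\theta_0).
$$
Thus $\hat J=-\hat\omega I$, and likewise $J=-\omega I$. With probability tending to one, $\hat\theta$ exists and is unique. By the first part of Lemma 2,
$$
\sqrt n(\hat\theta-\theta_0)=\frac{\sqrt n\,A(\theta_0)\bar\eta}{\hat\omega}=\frac1{\hat\omega}\Big\{\frac1{\sqrt n}\sum_i\psi_0(W_i)+o_p(1)\Big\}.
$$
The variable $\psi_0(W)$ has mean zero and, by overlap and square integrability of $V$, finite variance. The central limit theorem and Slutsky's lemma give consistency, asymptotic linearity, and the limit $\mathcal N(0,\Omega/\omega^2)=\mathcal N(0,C)$.

The second part of Lemma 2, Cauchy–Schwarz and the law of large numbers give $n^{-1}\sum_i\hat\eta_i\hat\eta_i'\xrightarrow{p}\mathbb E[\eta_0\eta_0']$. Hence
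$$
\hat C=\hat\omega^{-2}A(\hat\theta)\Big(\frac1n\sum_i\hat\eta_i\hat\eta_i'\Big)A(\hat\theta)'\xrightarrow{p}\omega^{-2}\Omega=C.
$$

For efficiency, tilt the law of $W$ by the density $1+tq(W)$, where $q$ is bounded and has mean zero. The regression becomes
$$
\gamma_t=\gamma_0+\frac{t\,\mathbb E[(V-\gamma_0)q\mid Z,X]}{1+t\,\mathbb E[q\mid Z,X]}.
$$
By (2), the derivative of $\mathbb E_t\Delta\gamma_t$ at zero is $\mathbb E[\eta_0q]$. Differentiating $A(\theta_t)\mathbb E_t\Delta\gamma_t=0$ shows that $\theta_t$ has derivative $\mathbb E[\psi_0q]/\omega$ at zero. Such $q$ are dense among the mean-zero functions in $L_2$, so $\psi_0/\omega$ is the efficient influence function. ∎

### A.3 Counterexamples to the Uncorrected Conditions

These examples support the remark in Section 6 and play no part in the proof.

Let $X\sim\mathrm{Unif}[0,1]$, $Z\sim\mathrm{Bern}(1/2)$ and $Y\sim\mathcal N(0,1)$ be independent, with $D=Z$ and $Y^{(0)}=Y^{(1)}=Y$. The local average treatment effect is zero, and $\alpha_0=4z-2$. Estimate the regression of $D$ exactly, so that $\hat\omega=1$. Write $\hat\gamma^Y$ for the estimated regression of $Y$. Both examples have $d_\gamma=1/3>1/4$.

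**Growth of $a_n$ and $p$.** Let every $b_j$ equal $\alpha_0$, so that Assumption 4 holds. Take $\lambda_n=n^{-1/12}$. This satisfies Assumption 6 with $p=2$, and also with $a_n\sim\ln\ln n$ and suitably large $p$. Direct minimization gives $\hat\alpha=(1-\lambda_n/4)\alpha_0$. With $\hat\gamma^Y=n^{-1/3}\alpha_0$,
$$
\sqrt n\,\hat\theta=\lambda_nn^{1/6}+O_p(1)=n^{1/12}+O_p(1).
$$

**The squared norm.** Let $t=n^{-1/4}$, $p=n$ and $b_j=\alpha_0R_j(x)$. Choose the $R_j$ to vanish on $[0,t]$ and to be orthogonal and $\pm1$-valued on $(t,1]$, with $R_1=1$ there. Then $\mathbb E[bb']=4(1-t)I$, and
$$
\|\alpha_0-b_1\|^2=4n^{-1/4}\le4s^{-1/2}\qquad\text{for all }s\le\sqrt n.
$$
So the sparse conditions hold with $\xi=1/2$ if the norm is squared. Take $\hat\gamma^Y=n^{-1/3}t^{-1/2}z1_{x\le t}$. Since $\hat\alpha\hat\gamma^Y=0$,
$$
\sqrt n\,\hat\theta=n^{1/24}\{1+o_p(1)\}+\frac1{\sqrt n}\sum_\ell\sum_{i\in I_\ell}\hat\alpha_{-\ell}(Z_i,X_i)Y_i.
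$$
Given all the $(Z_i,X_i)$, the last term is symmetric about zero. Thus $\sqrt n\,\hat\theta\ge n^{1/24}/2$ with probability at least $1/2-o(1)$, and the sequence is not tight.
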